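# A Short Proof that the Mixed Delay Algorithm Recovers the Skeleton of Faithful Linear Networks without Algebraic Loops

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Mixed Delay algorithm of Dimovska and Materassi recovers the skeleton of a network of linear dynamic systems from its output spectra. It requires the network to be causal, well-posed, topologically detectable and faithful, with a strictly causal transfer function in every loop. This article gives a short, self-contained proof of that theorem, including vector-valued nodes, colored noise and infinite impulse responses. The samples of the network are placed in a single order, and one orthogonal decomposition then justifies both tests of the algorithm. As in the original proof, the second test may condition on the past of the estimated node. An example shows that the theorem fails if it may not.**

## I. Introduction

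In neuroscience, economics and many other fields, the wiring of a system has to be inferred from signals that can be recorded but not manipulated. Two classical tools address this task. The PC algorithm [1] tolerates instantaneous links but needs an acyclic graph. Granger causality [2] tolerates feedback, but its guarantee for linear networks needs a delay on every link [3]. Dimovska and Materassi [4] combined the two in the Mixed Delay (MD) algorithm. Their main result, Theorem 4.3 of [4], is that under the regularity and faithfulness assumptions recalled below, one delay per loop is enough to recover the skeleton. They develop the method further in [5] and [6].

The proof in [4] treats the two tests of the algorithm separately. For the first, it sorts the remaining nodes into six classes, orthogonalizes the corresponding regressors, proves an identity between spans, and examines paths with the help of an auxiliary lemma. Part of this construction is then repeated for the second test.

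The proof given here needs none of these steps. Order the samples by time, and order simultaneous samples along the instantaneous links. The innovation of the noise at a node is then orthogonal to every earlier sample. It is also the error made in estimating that node from its parents and its own past. Both tests follow at once. Apart from the projection theorem and Parseval's identity, no analytic result is used.

The underlying ideas are classical. The innovation and the use of parents as regressors already appear in [4]. The key lemma is a Hilbert space form of the ordered local Markov property [7], and reading a vector series one node at a time goes back to Wold's causal chains [8] and to Pagano [9]. The closest argument I know is in Reale et al. [10, proof of Proposition 2, Step 1], for Gaussian autoregressions of finite order with white noise. Runge [11] proves a related reconstruction theorem, assuming the Markov property and bounded lags. González-Pérez [12] proves a global Markov property for VARMA models with i.i.d. innovations and finite conditioning sets. The MD tests instead condition on infinite pasts, under noise that is colored and only wide-sense stationary. The contribution here is a direct argument in that setting. I have not had access to the full text of [5], so the comparison above is with the proof in [4].

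Section II describes the networks and Section III the tests. Section IV contains the results, and Section V an example on the reading of the second test. The two separation theorems are proved in the Appendix.

## II. Background Notions

### A. Transfer functions and projections

All transfer matrices are real-rational with no poles on the unit circle. On that circle they have expansions $H(z)=\sum_\tau h(\tau)z^{-\tau}$ with absolutely summable coefficients. We call $H$ *causal* if $h(\tau)=0$ for $\tau<0$. A causal $H$ is *strictly causal* if $H(\infty)=h(0)$ vanishes, and otherwise it has a *feedthrough*. In particular, zero is strictly causal.

For a set $Z$ of random vectors, $\langle Z\rangle$ is the closed linear span of their components in $L^2$, and $P_Z$ is the orthogonal projection onto it. Membership, orthogonality and projection of vectors are understood componentwise.

### B. Linear Dynamic Influence Models

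*Definition 1 (LDIM [4]):* A Linear Dynamic Influence Model is a system
$$y_j=e_j+\sum_{k=1}^n H_{jk}(z)\,y_k,\qquad j=1,\dots,n. \tag{1}$$
The noises $e_j$ are zero-mean, jointly wide-sense stationary vector processes, and distinct noises are uncorrelated at all lags. Their spectral density $\Phi_e$ is real-rational with no poles on the unit circle. We write $Y=\{y_1,\dots,y_n\}$ and call each vector $y_k(t)$ a *sample*.

*Definition 2 (Graph and skeleton):* The graph of the LDIM has an edge $k\to j$ when $H_{jk}\ne0$. Its skeleton links distinct nodes $i,j$ when $H_{ji}\neq0$ or $H_{ij}\neq0$.

The assumptions are those of [4].

- **(A1)** The LDIM is *causal and well-posed*: $H$ is causal, and every principal block submatrix of $I-H$, including $I-H$ itself, has a causal inverse.
- **(A2)** The LDIM is *topologically detectable*: $\Phi_e$ is positive definite on the unit circle.
- **(A3)** There are *no algebraic loops*: every directed loop contains a strictly causal transfer function.

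A nonzero $H_{jj}$ counts as a loop. This convention costs no generality. Otherwise, move $H_{jj}(\infty)y_j$ to the left of (1) and multiply by $(I-H_{jj}(\infty))^{-1}$, which exists by (A1). This preserves $y$, (A1), (A2), and the pattern of zeros and feedthroughs between distinct nodes.

## III. The Problem of Recovering the Skeleton

The problem is to determine the skeleton from the spectral density $\Phi_y$. As in [4], the tests are evaluated exactly, and a method is *consistent* if it then returns the true skeleton. Assume (A1) and (A2) throughout this section.

The density $\Phi_y=(I-H)^{-1}\Phi_e(I-H)^{-*}$ is continuous and positive definite on the unit circle. By Parseval's identity there are constants $c,C>0$ such that, for all finitely supported $(a_t)$,
$$c\sum_t|a_t|^2\le \mathbb E\Big(\sum_t a_t^{\top}y(t)\Big)^2\le C\sum_t|a_t|^2 .$$
Hence square-summable expansions in the samples converge and are unique. For a set $Z$ of samples, $\langle Z\rangle$ consists exactly of the expansions supported on $Z$.

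*Definition 3 (Causal Wiener filter):* Let $S\subseteq Y\cup z^{-1}Y$. The *samples of $S$* form the set $Z=\{x(t):x\in S,\ t\le0\}$, in which a repeated sample counts once. The estimate of $y_j$ from $S$ is $P_Z\,y_j(0)$. Its coefficients form the impulse response of the causal Wiener filter.

This agrees with the minimization over rational causal filters in [4], since finite combinations of samples are dense in $\langle Z\rangle$.

*Proposition 3.1:* Let $u,v$ be samples and let $X,Z$ be disjoint sets of samples. Write $u\perp X\mid Z$ when $u-P_Zu$ is orthogonal to $X$. Then:

(a) the coefficients of $X$ in $P_{Z\cup X}u$ all vanish if and only if $u\perp X\mid Z$;

(b) $u\perp v\mid Z$ if and only if $v\perp u\mid Z$.

*Proof:* Both conditions in (a) say that $P_{Z\cup X}u=P_Zu$. Both conditions in (b) say that $u-P_Zu\perp v-P_Zv$. ∎

*Definition 4 (The two tests):* Let $i\ne j$.

- **Test 1** succeeds on $(i,j)$ if there are $S^+\subseteq Y\setminus\{y_i,y_j\}$ and $S^-\subseteq z^{-1}Y$ such that $y_i(0)$ has coefficient zero in the estimate of $y_j$ from $S^+\cup S^-\cup\{y_i\}$. Equivalently, the filter component acting on $y_i$ is strictly causal.
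- **Test 2** succeeds on $(i,j)$ if there are disjoint $S_c\subseteq Y\setminus\{y_i,y_j\}$ and $S_s\subseteq Y\setminus\{y_i\}$ such that every $y_i(t)$, $t<0$, has coefficient zero in the estimate of $y_j$ from $S_c\cup z^{-1}S_s\cup\{z^{-1}y_i\}$.

The printed statement of Theorem 4.2 in [4] also excludes $y_j$ from $S_s$. However, the proof and the numerical example in [4] both condition on $z^{-1}y_j$, and the authors' restatement [6, condition MD2] allows it. Section V shows that it has to be allowed.

In [4], faithfulness means that the converses of the two separation theorems hold. Written out, this is the following condition.

*Definition 5 (Faithfulness):* The LDIM is *faithful* if, for all $i\neq j$:

- **(F1)** if Test 1 succeeds on $(i,j)$, then $H_{ji}$ and $H_{ij}$ are strictly causal;
- **(F2)** if $H_{ji}$ and $H_{ij}$ are strictly causal and Test 2 succeeds on $(i,j)$, then $H_{ji}=0$.

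The graphical notion of faithfulness [1], applied to the conditioning sets of these tests, implies Definition 5. To see this, draw an arrow $y_k(t-\tau)\to y_j(t)$ whenever $h_{jk}(\tau)\ne0$. A violation of (F1) or (F2) is then a conditional orthogonality between adjacent samples, and adjacent vertices are never d-separated.

## IV. Main Results

The separating sets are built from the parents of a node and its own past. Define
$$C_j=\{y_k: H_{jk}\text{ has a feedthrough}\},$$
$$D_j=\{y_j\}\cup\{y_k: H_{jk}\text{ is nonzero and strictly causal}\},$$
$$R_j=C_j\cup z^{-1}D_j .$$
Under (A3) we have $y_j\notin C_j$, so $C_j$ and $D_j$ are disjoint.

*Theorem 4.1 (Instantaneous separation):* Assume (A1)–(A3). If $i\ne j$ and both $H_{ji}$ and $H_{ij}$ are strictly causal, then Test 1 succeeds on $(i,j)$. One can take $S^+\cup S^-=R_m\cup\{z^{-1}y_i,z^{-1}y_j\}$ for a suitable $m\in\{i,j\}$.

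*Proof:* See Appendix A. ∎

*Theorem 4.2 (Delayed separation):* Assume (A1)–(A3). If $i\ne j$ and $H_{ji}=0$, then Test 2 succeeds on $(i,j)$ with $S_c=C_j$ and $S_s=D_j$.

*Proof:* See Appendix B. ∎

**MD Algorithm [4].** For each pair of distinct nodes $i,j$:

1. Run Test 1 on $(i,j)$.
2. If it succeeds, run Test 2 on $(i,j)$.
3. If that succeeds, run Test 2 on $(j,i)$.

Omit the link between $i$ and $j$ if all three tests succeed, and report it otherwise.

*Theorem 4.3 (Extended Granger causality [4]):* Assume (A1)–(A3). Every link reported by the MD algorithm belongs to the skeleton. If the LDIM is also faithful, the algorithm returns exactly the skeleton.

*Proof:* If $H_{ji}=0$ and $H_{ij}=0$, all three tests succeed by Theorems 4.1 and 4.2, so the link is omitted. Conversely, suppose that the LDIM is faithful and all three tests succeed. By (F1), $H_{ji}$ and $H_{ij}$ are strictly causal. By (F2), applied to $(i,j)$ and to $(j,i)$, both are zero. ∎

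## V. An Example

This section is not needed for the proof. It shows that Theorem 4.3 becomes false if $y_j$ is excluded from $S_s$, both in Test 2 and in (F2). Call this the *narrow* test.

Let $w_1,w_2,w_3$ be mutually uncorrelated scalar white noises of unit variance. Put $e_3(t)=w_3(t)+\tfrac12w_3(t-2)$ and
$$\begin{aligned}
y_1(t)&=w_1(t),\\
y_2(t)&=y_1(t-1)+\tfrac12y_3(t-1)+w_2(t),\\
y_3(t)&=y_2(t-1)+e_3(t).
\end{aligned}$$
Assumptions (A1)–(A3) hold, and nodes 1 and 3 are not linked. With $L=(1-\tfrac12z^{-2})^{-1}$,
$$y_2=L\,(z^{-1}w_1+w_2+\tfrac12z^{-1}e_3),\qquad y_3=L\,(z^{-2}w_1+z^{-1}w_2+e_3).$$

*The network is faithful for the narrow test.* Condition (F1) holds because there are no feedthroughs. For (F2), we check that the narrow test fails on each edge.

- On $(1,2)$, the sample $y_1(-1)$ is correlated with $y_2(0)$ and orthogonal to every $y_3(t)$ with $t\le0$.
- On $(i,j)=(2,3)$ or $(3,2)$, conditioning can only delete terms in $w_1$ from $y_j(0)$. All impulse responses from $w$ to $y$ are nonnegative, and $w_i(-1)$ occurs in both $y_j(0)$ and $y_i(-1)$. So the residual is positively correlated with $y_i(-1)$.

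*The narrow test also fails on $(1,3)$.* With no conditioning, $y_3(0)$ is correlated with $y_1(-2)$. Otherwise the conditioning set $Z$ consists of the samples of $y_2$ or of $z^{-1}y_2$. The residual is then $e_3(0)-q$, where
$$q=P_Ze_3(0)=\sum_{\tau\ge0}a_\tau\, y_2(-\tau).$$
Since $\mathbb E[e_3(0)y_2(-1)]=\tfrac14$, we have $q\neq0$. For the least $\tau$ with $a_\tau\ne0$, the residual has covariance $-a_\tau\neq0$ with $y_1(-\tau-1)$.

The narrow algorithm therefore reports a false link between nodes 1 and 3. With the test of Definition 4, the set $R_3=\{z^{-1}y_2,z^{-1}y_3\}$ is admissible. It leaves the residual $w_3(0)$, which is orthogonal to $y_1$.

## VI. Conclusions

Under (A1)–(A3), one decomposition of $y_j(0)$ explains both tests of the MD algorithm. The samples that precede $y_j(0)$ add nothing to the estimate given by the parents of node $j$ and its own past. Test 2 applies this fact to the past of a node that is not a parent. Test 1 applies it to the earlier of two simultaneous samples. Faithfulness is needed only to keep true links from being removed.

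## Appendix

### A. Proof of Theorem 4.1

By (A3), the edges with a feedthrough form an acyclic graph. Number the nodes so that each such edge goes from a smaller to a larger index. The tests do not depend on the numbering. Let
$$B_j=\{y_k(t):t<0,\ 1\le k\le n\}\cup\{y_k(0):k<j\}$$
be the set of samples that come before $y_j(0)$. Let $N_j$ be the set of samples of $R_j$. By the choice of numbering, $N_j\subseteq B_j$.

*Lemma A.1:* Assume (A1)–(A3). If $N_j\subseteq Z\subseteq B_j$, then $y_j(0)-P_Z\,y_j(0)$ is orthogonal to $B_j$.

*Proof:* Let $\hat e$ be the projection of $e_j(0)$ onto $\langle e_j(t):t<0\rangle$, and put $\varepsilon=e_j(0)-\hat e$.

*First, $\varepsilon\perp B_j$.* The filter $(I-H)^{-1}$ from $e$ to $y$ is causal, and its constant term $(I-H(\infty))^{-1}$ is block lower triangular. So every sample in $B_j$ lies in the closed span of the $e_k(t)$ with $t<0$ and the $e_k(0)$ with $k<j$. The vector $\varepsilon$ is orthogonal to all of these: for $k=j$ by its definition, and for $k\ne j$ because distinct noises are uncorrelated.

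*Second, $y_j(0)-\varepsilon\in\langle N_j\rangle$.* By (1) and the definition of $R_j$,
$$y_j(t)-e_j(t)\in\langle N_j\rangle\qquad\text{for all }t\le0 .$$
For $t<0$ we also have $y_j(t)\in N_j$, so $e_j(t)\in\langle N_j\rangle$. Hence $\hat e\in\langle N_j\rangle$, and
$$y_j(0)-\varepsilon=\big(y_j(0)-e_j(0)\big)+\hat e\in\langle N_j\rangle .$$

Thus $y_j(0)-\varepsilon$ lies in $\langle Z\rangle$ and $\varepsilon$ is orthogonal to $Z$. It follows that $y_j(0)-P_Z\,y_j(0)=\varepsilon$, which is orthogonal to $B_j$. ∎

*Proof of Theorem 4.1:* Let $m=\max(i,j)$, $l=\min(i,j)$ and $S=R_m\cup\{z^{-1}y_i,z^{-1}y_j\}$. Since $H_{ml}$ and $H_{mm}$ are strictly causal, $S$ contains neither $y_i$ nor $y_j$, so it is admissible in Test 1.

The set $Z$ of samples of $S$ satisfies $N_m\subseteq Z\subseteq B_m$, and $y_l(0)\in B_m$. Lemma A.1 gives $y_m(0)\perp y_l(0)\mid Z$. By Proposition 3.1(b), we have $y_j(0)\perp y_i(0)\mid Z$ whichever index is larger. The samples of $S\cup\{y_i\}$ are $Z\cup\{y_i(0)\}$, so Proposition 3.1(a) shows that $y_i(0)$ has coefficient zero in the estimate of $y_j$. ∎

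### B. Proof of Theorem 4.2

Since $H_{ji}=0$ and $i\ne j$, the process $y_i$ is in neither $C_j$ nor $D_j$. These sets are therefore admissible in Test 2, and $X=\{y_i(t):t<0\}$ is disjoint from $N_j$. As $X\subseteq B_j$, Lemma A.1 with $Z=N_j$ gives $y_j(0)\perp X\mid N_j$. By Proposition 3.1(a), all coefficients of $X$ vanish in the estimate of $y_j$ from $R_j\cup\{z^{-1}y_i\}$. ∎
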